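# On Diminishing Horizons in Suboptimal Linear MPC: A Parity Law for Single-Input Plants with Positive Unstable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dim-SuMPC algorithm of Karapetyan, Balta, Iannelli and Lygeros saves computation in model predictive control (MPC) by shortening the prediction horizon over time. We study how fast this can be done in input-constrained linear-quadratic MPC with the Riccati terminal cost. The plant has one input and $p\ge1$ simple real poles larger than one, and its other poles are strictly stable. If the unstable modes can be steered to zero in $T$ samples, the horizon $T-k+O(1)$ at sample $k$ suffices, with incurred suboptimality bounded independently of $T$. Whether less is enough depends on the parity of $p$.

For odd $p$, a schedule tailored to the initial state can use horizon one at all but a bounded number of samples. For even $p$, with no stable poles or a large input weight, there is an initial state from which one accurately solved problem with horizon below $T-k-O(1)$ causes divergence. This holds outside a finite set of horizons, which is empty if there are no stable poles and either $p=2$ or all poles are at least 3. For odd $p\ge3$, no stable poles and accurate solves, nonincreasing schedules need $\Theta(T^2)$ predicted stages in the worst case, while unrestricted ones need $\Theta(T)$.

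## I. Introduction

The effort of solving an MPC problem grows with the prediction horizon. A long horizon is useful while the input constraints shape the trajectory, but near the origin the linear-quadratic regulator (LQR) is already optimal. Karapetyan et al. [1] exploit this in *Dim-SuMPC*, which performs finitely many projected gradient steps per sample and reduces the horizon at precomputed switching times. They observe that these times are conservative. This leaves open how short the horizon can be at each sample.

Stability of time-distributed linear MPC with a fixed horizon is analyzed in [3], [4], and the cost bounds of [1] are sharpened in [2]. For exact MPC, a long enough horizon reproduces the infinite-horizon solution [5], [6]. Sufficient conditions for stability without a terminal constraint are given in [7]–[9]. Regions where MPC coincides with the saturated LQR are studied in [10]. It is classical that the number of equilibria under saturated linear feedback depends on the parity of the number of unstable poles [11], and the same sign is the starting point here. We are not aware of earlier matching necessary and sufficient conditions on the horizon at each sample.

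We consider single-input plants with $p$ simple real poles larger than one and otherwise strictly stable poles, and prove three results.

1. Under the iteration rule of [1], the horizon can drop by one stage per sample from the start. The first switching time certified in [1] is instead exponential in the initial horizon. For odd $p$, a schedule depending on the initial state can use horizon one at all but boundedly many samples (Theorem 1).
2. For even $p$, with no stable poles or a large input weight, the one-stage-per-sample schedule is optimal up to an additive constant at every sample. This requires accurate solves and excludes finitely many horizon lengths. None is excluded for second-order plants, whatever the weights (Theorem 2).
3. For odd $p\ge3$, no stable poles and accurate solves, requiring a nonincreasing horizon costs a factor of order $T$ in the worst-case number of predicted stages (Theorem 3 and Corollary 1).

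*Notation:* We write $\|x\|_Q=\sqrt{x^\top Qx}$, and $\lambda_W^-(Q)$ for the least eigenvalue of $W^{-1/2}QW^{-1/2}$. The vector of ones is $\mathbf 1$, and $\operatorname{sat}$ is the projection on $[-1,1]$. The positive constants $C,c$ may change from line to line. They depend only on the problem data of Section II, never on $T$, $k$, the horizons or the initial state.

## II. Problem Formulation and Preliminaries

Consider $x_{k+1}=Ax_k+Bu_k$ with $u_k\in[-1,1]$.

**Assumption 1.** The weights satisfy $Q\succ0$ and $R>0$. The state is $x=(y,s)$, with
$$A=\operatorname{diag}(\Lambda,A_s),\qquad B=(\mathbf 1,B_s),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),$$
where $p\ge1$, $1<\lambda_1<\dots<\lambda_p=:\rho$, and $A_s$ is Schur stable or absent.

This assumption holds throughout. Every stabilizable single-input plant with such poles has this form in suitable coordinates.

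Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation, $\bar R=R+B^\top PB$ and $K=B^\top PA/\bar R$. The MPC problem with horizon $N$ minimizes
$$J_N(x,\nu)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+R\nu_i^2\big)$$
over $\nu\in[-1,1]^N$, where $\xi_0=x$ and $\xi_{i+1}=A\xi_i+B\nu_i$. Denote its first optimal input by $\pi_N(x)$. In condensed form, $J_N=\|x\|_{W_N}^2+2\nu^\top Gx+\|\nu\|_H^2$, with
$$W_N=\sum_{i<N}(A^i)^\top QA^i+(A^N)^\top PA^N .$$
The Riccati equation gives $W_{N+1}\succeq W_N$, and Assumption 1 gives $c\rho^{2N}\le\|W_N\|\le C\rho^{2N}$.

Fix $r_\Omega>0$ such that $|Kx|\le1$ on $\Omega=\{x:\|x\|_P\le r_\Omega\}$. This set is invariant under the LQR.

The closure of the null controllable region of the unstable part [12] is
$$\mathcal C=\Big\{-\sum_{j\ge0}\Lambda^{-j-1}\mathbf 1u_j:\ |u_j|\le1\Big\}.$$
For $l\ge k$, every trajectory satisfies $\|\Lambda^{k-l}y_l\|\ge\operatorname{dist}(y_k,\mathcal C)$. Hence it either diverges exponentially, or stays in $\mathcal C$ and satisfies
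$$y_k=-\sum_{j\ge k}\Lambda^{k-j-1}\mathbf 1u_j.\tag{1}$$

Fix a nonempty compact set $\mathcal S$ of stable components that is invariant under all admissible inputs. Every bounded set lies in such a set. Let $\mathcal X_T$ consist of the states with $s\in\mathcal S$ whose component $y$ can be steered to zero in $T$ samples.

With the step size of [1], each projected gradient step reduces the distance to the minimizer by a factor of at most $\eta=(\operatorname{cond}H-1)/(\operatorname{cond}H+1)$ [1, Theorem 1]. Dim-SuMPC performs more than $\ell^\star(N)$ steps, where [1, Theorem 2]
$$\eta^{\ell^\star(N)}=\frac{1-\beta}{\sigma_N\kappa+\omega(1-\beta)},\qquad \beta^2=1-\lambda^-_{W_N}(Q),\qquad \sigma_N=\|B\|_{W_N}.$$
About the other two quantities we only need
$$\omega\ge1,\qquad \kappa\ge\|H^{-1/2}\|\,\|H^{-1/2}G(A-I)P^{-1/2}\|.$$
If $\eta=0$, as for $N=1$, one step is exact and we set $\ell^\star=0$.

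**Definition 1.** At each sample $k$, a *run* chooses a horizon $N_k\ge1$ by any rule. It performs $\ell_k>\ell^\star(N_k)$ projected gradient steps from any feasible warm start and applies the first input. Exact solves are allowed. In $\Omega$ it uses $N_k=1$, which gives $u_k=-Kx_k$. Its *total horizon* and *incurred suboptimality* are
$$\mathcal H=\sum_{k:\,x_k\notin\Omega}N_k,\qquad \mathcal R=\sum_{k\ge0}\big(\|x_k\|_Q^2+Ru_k^2\big)-V_\infty(x_0),$$
where $V_\infty$ is the optimal constrained infinite-horizon cost.

Outside $\Omega$, Dim-SuMPC is a run with nonincreasing $N_k$.

## III. Closed-Loop Properties of MPC

### A. Optimal MPC

Put $F_0=1$ and $F_j=KA^{j-1}B$ for $j\ge1$. Completing squares gives
$$J_N=\|x\|_P^2+\bar R\sum_{i<N}r_i^2,\qquad r_i:=\nu_i+K\xi_i=KA^ix+\sum_{j\le i}F_{i-j}\nu_j.\tag{2}$$
In particular, $\pi_1(x)=\operatorname{sat}(-Kx)$. Define the costate and the normalized gradient
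$$q_i=\sum_{l=i}^{N-1}(A^\top)^{l-i}K^\top r_l,\qquad g_i=\sum_{l=i}^{N-1}F_{l-i}r_l=r_i+B^\top q_{i+1}.$$
A feasible $\nu$ is optimal if and only if
$$\nu_i=-\operatorname{sign}g_i\quad\text{whenever }g_i\ne0.\tag{3}$$
At the optimum, therefore,
$$\sum_{l\ge i}r_l^2=q_i^\top\xi_i+\sum_{l\ge i}g_l\nu_l\le q_i^\top\xi_i.\tag{4}$$

Let $\chi(\zeta)=\det(I-\zeta(A-BK))$ and $\chi_s(\zeta)=\det(I-\zeta A_s)$. Both are positive on $[0,1]$. The matrix determinant lemma gives
$$F(\zeta):=\sum_{j\ge0}F_j\zeta^j=\frac{\chi(\zeta)}{\chi_s(\zeta)\prod_{i=1}^p(1-\lambda_i\zeta)}.\tag{5}$$

The input $u=-1$ has the equilibrium $x_e=(A-I)^{-1}B$. Its stable part lies in $\mathcal S$. Its unstable coordinates $1/(\lambda_i-1)$ are the largest possible in $\mathcal C$. No admissible input decreases them, so $x_e\notin\Omega$. With $\phi:=F(1)$,
$$Kx_e=1-\phi,\qquad \operatorname{sign}\phi=(-1)^p.\tag{6}$$
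Thus the saturated LQR holds $x_e$ exactly when $p$ is odd.

Let $\Phi_N(x)$ stack $Q^{1/2}\xi_i$ and $R^{1/2}\nu_i$ for $i<N$, followed by $P^{1/2}\xi_N$, along the optimal prediction. The next lemma collects known facts; see [3, Lemma 3] and [5], [6].

**Lemma 1.**

(i) $\|\Phi_N(x)-\Phi_N(x')\|\le\|x-x'\|_{W_N}$ for all $N\ge0$.

(ii) Suppose an optimal prediction has $\xi_M\in\Omega$. Then it follows the LQR from stage $M$ on. Continued in this way, it is optimal for every horizon $N\ge M$ and for the infinite horizon.

*Proof.* The vector $\Phi_N(x)$ is the stacked free response minus its projection on a fixed closed convex set. The identity minus a projection is nonexpansive, which proves (i).

In (ii), the LQR continuation is feasible, so (2) forces $r_i=0$ for $i\ge M$. Conditions (3) then hold for every horizon $N\ge M$. The infinite-horizon claim follows because the infinite-horizon cost of any input is at least its cost $J_N$. ∎

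From $x_0\in\mathcal X_T$ some admissible input has finite cost, so sufficiently long optimal predictions visit $\Omega$. Lemma 1 then gives an infinite-horizon optimal trajectory $(\bar x_k,\bar u_k)$, which satisfies (3) and (4) and stays in $\mathcal C\times\mathcal S$.

Let $M$ be its first sample with $\|\bar x_M\|_P\le r_\Omega/2$. Call a sample $k<M$ *regular* if, along this trajectory,
$$|g_k|\ge1\qquad\text{and}\qquad-\bar u_kK\bar x_k\ge1+|\phi|/2 .$$

**Lemma 2.** For every $x_0\in\mathcal X_T$, $M\le T+C$. If $p$ is odd, at most $C$ samples $k<M$ are not regular.

*Proof.* The residuals $r_k$ are uniformly bounded. Let $w$ be the unstable part of $q_0$. The stable part of $q_k$ is then uniformly bounded, and its unstable part is $\Lambda^{-k}w+O(1)$. Hence, for a constant $b$,
$$|g_k-h_k|\le b,\qquad h_k:=\sum_{i=1}^pw_i\lambda_i^{-k-1}.$$

Suppose that $h_k,\dots,h_{k+p-1}$ are bounded by a constant. Inverting a Vandermonde matrix bounds $\Lambda^{-k}w$, and hence $q_k$. By (2) and (4), $V_\infty(\bar x_k)\le C$. Each sample before $M$ costs at least a fixed positive amount, so
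$$\max_{0\le j<p}|h_{k+j}|\le C_1\quad\Longrightarrow\quad M\le k+C_2,\tag{7}$$
where $C_2$ depends only on $C_1$ and the data.

Let $Z=\{k<M:|h_k|\le b+1\}$. As functions of a real $k$, the exponential sums $h_k\pm(b+1)$ have at most $p$ zeros each. Thus $Z$ consists of at most $2p+1$ integer intervals. By (7) each has bounded length, so $|Z|\le C$. For $k<M$ outside $Z$, we have $|g_k|\ge1$ and $\bar u_k=-\operatorname{sign}h_k$.

Apply (1) both to $\bar u$ and to an input that steers $y_0$ to zero in $T$ samples. This gives $\sum_kh_k\bar u_k=-w^\top y_0\ge-\sum_{k<T}|h_k|$, that is,
$$\sum_{k\ge T}|h_k|\le\sum_{k\ge0}\big(|h_k|+h_k\bar u_k\big).$$
The terms on the right vanish for $k<M$ outside $Z$ and are bounded on $Z$. Since $q_M=0$, the vector $\Lambda^{-M}w$ is bounded, so the terms with $k\ge M$ have a bounded sum. The left side is therefore bounded, and (7) yields $M\le T+C$.

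Now let $p$ be odd. Since $h_k$ changes sign at most $p-1$ times, the samples $k<M$ outside $Z$ form at most $C$ intervals of constant input. On such an interval $[k_1,k_2]$ with $\bar u_k=-1$, the difference $\bar x_k-x_e$ evolves under $A$ and is bounded at both ends. Therefore
$$\|\bar x_k-x_e\|\le C\big(\|A_s^{k-k_1}\|+\lambda_1^{k-k_2}\big).$$
By (6), $Kx_e=1+|\phi|$, so all but $C$ samples of the interval are regular. Intervals with $\bar u_k=1$ are symmetric. ∎

### B. Suboptimal MPC

**Lemma 3.** In every run,
$$\sigma_{N_k}\,|u_k-\pi_{N_k}(x_k)|\le C\rho^{-N_k}.$$
Moreover, for each $c_0>0$ there is a constant $\ell_\circ$ such that $\ell_k\ge\ell^\star(N_k)+\ell_\circ$ implies $|u_k-\pi_{N_k}(x_k)|\le c_0\rho^{-N_k}$.

*Proof.* Write $N=N_k$. The first row of $H^{-1}G$ is $K\ne0$, so $\kappa\ge\|K(A-I)P^{-1/2}\|>0$. Also $1-\beta\le\lambda^-_{W_N}(Q)\le C\rho^{-2N}$. The feasible set has diameter $2\sqrt N$, hence
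$$\sigma_N|u_k-\pi_N(x_k)|\le C\sqrt N\rho^{-2N}\eta^{\ell_k-\ell^\star(N)}.$$
This proves the first claim. Since $\sigma_N\ge\sigma_0>0$, it also proves the second for all large $N$. For the finitely many remaining $N$, use $\eta<1$ to choose $\ell_\circ$. ∎

## IV. Finite-Time Analysis

**Theorem 1.** Under Assumption 1, there are constants $L_\circ,C$ such that the following hold for all $T$, $x_0\in\mathcal X_T$ and $L\ge L_\circ$.

(i) Every run with $N_k\ge T+L-k$ while $x_k\notin\Omega$ enters $\Omega$ within $T+C$ samples and satisfies $\mathcal R\le C\rho^{-L}$.

(ii) If $p$ is odd, there is a set of at most $C$ samples, depending on $x_0$, such that the same conclusions hold with $N_k\ge T+L-k$ on this set and $N_k=1$ elsewhere.

*Proof.* We show that the conclusions hold whenever, at each sample $k<M$ with $x_k\notin\Omega$, either $N_k\ge T+L-k$, or $k$ is regular and $N_k=1$. Both parts then follow from Lemma 2.

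For $k\le M$, define
$$E_k=\|\Phi_{M-k}(x_k)-\Phi_{M-k}(\bar x_k)\|,$$
so that $E_0=0$. For $k<M$, put $m=M-k$ and $d_k=u_k-\pi_m(x_k)$. The tail of an optimal prediction is optimal for horizon $m-1$, and $x_{k+1}$ differs from its predicted value by $Bd_k$. Lemma 1(i) gives
$$E_{k+1}\le E_k+\sigma_{m-1}|d_k|.$$

We prove by induction that
$$\sigma_{m-1}|d_k|\le C_1\rho^{-L-m},\tag{8}$$
where $C_1$ is the constant obtained in the second case below. If (8) holds at earlier samples, then $E_k\le C_1\rho^{-L-m}/(\rho-1)$. For large $L_\circ$, the last block of $\Phi_m(x_k)$ shows that the prediction ends in $\Omega$. By Lemma 1(ii), $\pi_N(x_k)=\pi_m(x_k)$ for all $N\ge m$. There are three cases.

- If $x_k\in\Omega$, then $d_k=0$.
- If $N_k\ge T+L-k$, then $N_k\ge m+L-C\ge m$ by Lemma 2. Lemma 3 and $\sigma_{m-1}\le\sigma_{N_k}$ give (8).
- Suppose $k$ is regular and $N_k=1$. The first gradient entry of the horizon-$m$ problem is the inner product of $\Phi_m$ with a fixed vector of norm $(R+\sigma_{m-1}^2)^{1/2}/\bar R\le C\rho^m$. Its values at $x_k$ and $\bar x_k$ thus differ by at most $C\rho^{-L}$. The same bound holds for $|K(x_k-\bar x_k)|$. For large $L_\circ$, regularity gives $\pi_m(x_k)=\pi_1(x_k)=\bar u_k$, so $d_k=0$.

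This proves (8). It follows that $E_M\le C\rho^{-L}$, so $x_M\in\Omega$, and that
$$\|x_k-\bar x_k\|+|u_k-\bar u_k|\le C\rho^{-L-(M-k)}\qquad(k\le M).$$
The optimal trajectory is uniformly bounded, and the costs from sample $M$ on are $\|x_M\|_P^2$ and $\|\bar x_M\|_P^2$. Summing the cost differences gives $\mathcal R\le C\rho^{-L}$. ∎

**Remark 1.** Exact MPC with horizon $T+L$ attains $V_\infty$ on $\mathcal X_T$, so $\mathcal R$ is the incurred suboptimality of [1] against that benchmark over a long run.

The first switching time in [1, Lemma 6] has the denominator $2\log\varepsilon$ with $\varepsilon\in(\beta,1)$, whose magnitude is $O(\rho^{-2N_0})$. For $x_0\notin\Omega$ and large $N_0$, that switching time is at least $c\rho^{2N_0}$. The schedule $N_k=T+L-k$ reaches $\Omega$ within $N_0$ samples.

## V. Limits of Dim-SuMPC

The lower bounds use one more condition.

**Assumption 2.** Either $A_s$ is absent, or $R$ exceeds a threshold determined by $A,B,Q$.

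**Lemma 4.** Under Assumption 2, all Taylor coefficients of
$$\Psi(\zeta)=\frac{(1-\rho\zeta)F(\zeta)}{(1-\zeta)(1-\zeta/\rho)}$$
are positive, and $S_j:=F_0+\dots+F_j\ge c\rho^j$ for all $j\ge0$.

The proof is in the Appendix.

### A. An even number of unstable poles

We show that near $x_e$, MPC backs away from the input bound, although almost full input is needed there. Define the set of exceptional horizons
$$\mathcal E=\{N\ge1:\pi_N(x_e)=-1\}.$$

**Lemma 5.** Let $p$ be even and let Assumption 2 hold. Then $\mathcal E$ is finite, and there are $c_1,\epsilon>0$ such that
$$\pi_N(x_e-e)\ge-1+c_1\rho^{-N}\qquad\text{whenever }N\notin\mathcal E\text{ and }\|e\|_{W_N}\le\epsilon.$$

*Proof.* Consider the candidate $\nu=(-1+v,-1,\dots,-1)$. By (2) and (6),
$$r_i=-\phi-KA^ie+vF_i,\qquad |KA^ie|\le C\epsilon\quad(i<N).$$
Choose $v$ so that $g_0=0$:
$$v=\frac{\sum_{i<N}F_i(\phi+KA^ie)}{\sum_{i<N}F_i^2}.$$

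By (5), $F_i\sim f\rho^i$ with $f>0$. As $N\to\infty$ and $\epsilon\to0$, uniformly in $e$,
$$vf\rho^{N-1}\to\phi(1+1/\rho)>0.\tag{9}$$
The residuals are thus uniformly bounded. For each fixed $j$, the residual $r_{N-1-j}$ tends to $r_j^\star=\phi[(1+1/\rho)\rho^{-j}-1]$. These limits have the generating function
$$r^\star(\zeta)=\frac\phi\rho\,\frac{1-\rho\zeta}{(1-\zeta)(1-\zeta/\rho)}.$$
It remains to show that $g_i>0$ for $1\le i<N$.

*Stages far from the end.* Let $D(\zeta)=(1-\rho\zeta)F(\zeta)$. By (5), its coefficients satisfy $D_j\sim f'\lambda_{p-1}^j$ with $f'>0$. For $j=N-1-i\ge1$,
$$g_i-\rho g_{i+1}=\sum_{l=0}^jD_{j-l}\,r_{N-1-l}.$$
Divide by $\lambda_{p-1}^j$, and let $j\to\infty$ and $\epsilon\to0$ with any $N>j$. By dominated convergence the limit is $f'r^\star(1/\lambda_{p-1})$, which is negative because $\rho>\lambda_{p-1}$.

Hence there is a $j_0\ge1$ such that, for small $\epsilon$, we have $g_{i+1}>g_i/\rho$ whenever $N-1-i\ge j_0$. Starting from $g_0=0$, this gives $g_i>0$ for $1\le i\le N-j_0$.

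*The last stages.* For each $j<j_0$, the entry $g_{N-1-j}=\sum_{l\le j}F_{j-l}r_{N-1-l}$ tends to the $j$-th coefficient of $Fr^\star=(\phi/\rho)\Psi$. This is positive by Lemma 4.

For large $N$ and small $\epsilon$, the candidate is therefore feasible and satisfies (3), and (9) gives the bound. Taking $e=0$ shows that $\mathcal E$ is finite. The finitely many remaining $N\notin\mathcal E$ are covered by continuity of $\pi_N$, after decreasing $c_1$ and $\epsilon$. ∎

**Lemma 6.** Let $p$ be even. Then $1\notin\mathcal E$. If $A_s$ is absent and either $p=2$ or $\lambda_1\ge3$, then $\mathcal E=\emptyset$ for all weights $Q,R$.

The proof is in the Appendix.

**Theorem 2.** Let $p$ be even and let Assumptions 1 and 2 hold. There are constants $\ell_\circ,C$ and, for every $T$, a state $x_0\in\mathcal X_T$ with the following property. A run from $x_0$ diverges exponentially if, at even one sample $k$,
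$$N_k\le T-k-C,\qquad N_k\notin\mathcal E,\qquad \ell_k\ge\ell^\star(N_k)+\ell_\circ .$$

*Proof.* Let $y_e$ be the unstable part of $x_e$, and take $x_0=x_e-(\Lambda^{-T}y_e,0)$. The input $u=-1$ steers its unstable part to zero in $T$ samples.

Suppose that the run does not diverge. Put $e_j=x_e-x_j$ and $v_j=u_j+1\ge0$, so that $e_{j+1}=Ae_j-Bv_j$. Since $y_j\in\mathcal C$, the unstable coordinates of $e_j$ are nonnegative for all $j$. Consequently
$$0\le e_j^{(i)}\le C\lambda_i^{j-T}\quad(i\le p),\qquad v_j\le\rho\,e_j^{(p)}\le C\rho^{j-T}.\tag{10}$$
The stable part of $e_j$ is driven only by these $v_j$, so it is $O(\rho^{j-T})$. Hence
$$\|e_k\|_{W_{N_k}}\le C\lambda_1^{-(T-k-N_k)}.$$

If $T-k-N_k$ is large enough, Lemma 5 applies. Choose $\ell_\circ$ from Lemma 3 with $c_0=c_1/2$. Then $v_k\ge(c_1/2)\rho^{-N_k}$, which contradicts (10) once $T-k-N_k$ exceeds a constant. ∎

### B. An odd number of unstable poles

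By Theorem 1(ii), long horizons are rarely needed when $p$ is odd. However, one may be needed late in the transient.

**Theorem 3.** Let Assumption 1 hold with $A_s$ absent and $p\ge3$ odd, and put $\theta=\ln\lambda_1/\ln\rho$. There are constants $\ell_\circ,C$ such that, for all $0\le k<T$, some $x_0\in\mathcal X_T$ has the following property. Every nondivergent run from $x_0$ with $\ell_k\ge\ell^\star(N_k)+\ell_\circ$ satisfies
$$N_k\ge\theta(T-k)-C.$$

*Proof.* Let $\tilde u_j=1$ for $j<k$, $\tilde u_j=-1$ for $k<j<T$, and $\tilde u_j=0$ otherwise. Take $x_0=-\sum_jA^{-j-1}B\tilde u_j\in\mathcal X_T$, and let $\tilde x_j$ be the corresponding trajectory.

*What the run must do.* By (1), a nondivergent run satisfies $\sum_ja_j(u_j-\tilde u_j)=0$, where $a_j=\lambda_1^{k-j}-\rho^{k-j}$. All terms with $j<T$ are nonnegative, so
$$\sum_{j<T}|a_j|\,|u_j-\tilde u_j|\le\sum_{j\ge T}a_j\le C\lambda_1^{k-T}.$$
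We have $|a_j|\ge c\rho^{k-j}$ for $j<k$, and $|a_j|\ge c\lambda_1^{k-j}$ for $j>k$.

The forward dynamics therefore bound $\|x_k-\tilde x_k\|$ by $C\lambda_1^{k-T}$. Equation (1) gives the same bound for $\|x_{k+1}-\tilde x_{k+1}\|$. Also $\tilde x_{k+1}=A\tilde x_k=x_e+O(\lambda_1^{k-T})$. With $\hat x=A^{-1}x_e$, we obtain
$$|u_k|+\|x_k-\hat x\|+\|x_{k+1}-x_e\|\le C\lambda_1^{k-T}.\tag{11}$$

*What MPC does.* Write $N=N_k$, and let $\psi_x(u)$ be the minimum of $\frac12\sum_{i<N}r_i^2$ with $\nu_0=u$ fixed. By (2), it is half the squared distance from the vector $(KA^ix+F_iu)_{i<N}$ to a fixed closed convex set. It is thus differentiable, and $\psi_x'(u)$ is $C\rho^{2N}$-Lipschitz in $(x,u)$.

From $\hat x$, the input $u=0$ leads to $x_e$. The constant continuation $-1$ then has residuals $|\phi|$ and gradient entries $|\phi|S_j>0$, so it is optimal. The first residual is
$$r_0=K(x_e-A^{-1}B)=1+|\phi|-B^\top PB/\bar R>|\phi|.$$
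Lemma 4 gives $\psi_{\hat x}'(0)\ge|\phi|S_{N-1}\ge c\rho^N$.

For any $x$, either $|\pi_N(x)|=1$ or $\psi_x'(\pi_N(x))=0$. In both cases,
$$|\pi_N(x)|+\|x-\hat x\|\ge c_2\rho^{-N}$$
for a constant $c_2>0$. Combine this with (11) and with Lemma 3 for $c_0=c_2/2$. The result is $\rho^{-N}\le C\lambda_1^{k-T}$, which is the claim. ∎

### C. Total horizon

Consider runs with $\ell_k\ge\ell^\star(N_k)+\ell_\circ$ at every sample. For each initial state take the least total horizon of such a run, and let $\mathcal H^\star(T)$ be its supremum over $\mathcal X_T$. Define $\mathcal H^\downarrow(T)$ in the same way for nonincreasing schedules.

**Corollary 1.** Let Assumption 1 hold with $A_s$ absent.

(i) If $p$ is even and $\mathcal E=\emptyset$, then $\mathcal H^\star(T)$ and $\mathcal H^\downarrow(T)$ both equal $T^2/2+O(T)$. This covers $p=2$, and every even $p$ with $\lambda_1\ge3$.

(ii) If $p\ge3$ is odd, then $\mathcal H^\star(T)=\Theta(T)$ and $\mathcal H^\downarrow(T)=\Theta(T^2)$.

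*Proof.* Theorem 1 gives all the upper bounds.

The estimate (10) holds for either parity. Since $x_e\notin\Omega$, it keeps the state outside $\Omega$ for $T-C$ samples, so $\mathcal H^\star(T)\ge T-C$. In case (i), summing the bound of Theorem 2 over these samples gives $T^2/2-O(T)$.

In case (ii), apply Theorem 3 with $k=\lfloor T/2\rfloor$. For large $T$, (11) and the invariance of $\Omega$ show that $x_0,\dots,x_k\notin\Omega$. A nonincreasing schedule then has $\mathcal H\ge(k+1)N_k\ge\theta T^2/4-O(T)$. ∎

## VI. Examples

Take $A=\operatorname{diag}(2,3)$ and $B=\mathbf 1$. As $R\to\infty$,
$$K\to(-5/2,\ 20/3),\qquad \phi\to1/6,\qquad x_e=(1,1/2).$$
The state $x_0=(15/16,\,40/81)$ reaches the origin after four samples of $u=-1$. In the limit, horizon one instead returns $u\approx-0.948$. The second coordinate becomes approximately $0.533>1/2$, and no later input can recover. By continuity the same happens for all large $R$.

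Adding a third pole at $4$ changes the limit of $\phi$ to $-1/24$. The LQR now requests $-25/24$ at $x_e$ and saturates. Although this plant is more unstable, its worst-case total horizon $\mathcal H^\star(T)$ is linear in $T$, whereas that of the two-pole plant is quadratic.

The sampled pendulum of [1] has poles near $1.47$ and $0.68$, so $p=1$ and Theorem 1(ii) applies. The experiments in [1] thus concern the favorable parity.

## VII. Conclusions

For the plants of Assumption 1, the horizon of suboptimal MPC can follow the remaining minimum time, with bounded incurred suboptimality. Under the conditions of Theorem 2, an even number of unstable poles leaves only an additive constant to be gained. An odd number allows horizon one at almost every sample, although the horizon may have to rise again.

As in [1], the analysis is nominal. The total horizon counts predicted stages rather than arithmetic operations, and the lower bounds do not cover solvers stopped before the stated iteration count. We have not determined whether $\mathcal E$ is empty for every plant with even $p$ and no stable poles. Complex unstable poles and multiple inputs also remain open.

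## Appendix

### A. Proof of Lemma 4

If $A_s$ is absent, then
$$\Psi(\zeta)=\frac{\chi(\zeta)}{(1-\zeta)^p}\cdot\prod_{i<p}\frac{1-\zeta}{1-\lambda_i\zeta}\cdot\frac1{1-\zeta/\rho}.$$
Split $\chi$ into real factors $1-\mu\zeta$ and $1-a\zeta+b\zeta^2$. Schur stability gives $\mu<1$, $b<1$ and $1-a+b>0$. For $j\ge1$, the $j$-th coefficients of
$$\frac{1-\mu\zeta}{1-\zeta}\qquad\text{and}\qquad\frac{1-a\zeta+b\zeta^2}{(1-\zeta)^2}$$
are $1-\mu$ and $j(1-a+b)+1-b$. Every factor of $\Psi$ thus has positive coefficients.

In general, write $\Psi=\Psi^0Y$, with
$$\Psi^0=\frac1{1-\zeta}\prod_{i<p}\frac{1-\zeta/\lambda_i}{1-\lambda_i\zeta},\qquad Y=\frac{\chi(\zeta)}{\chi_s(\zeta)\prod_{i\le p}(1-\zeta/\lambda_i)}.$$
The coefficients of $\Psi^0$ are positive and nondecreasing. As $R\to\infty$, the LQR poles tend to the stable plant poles and the reciprocals of the unstable ones [13, Ch. 6]. The denominator of $Y$ is fixed and has no zero in the closed unit disc. Hence $Y\to1$ in the $\ell^1$ norm of the coefficients, and for large $R$,
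$$\Psi_j\ge\Psi^0_j\,(1-\|Y-1\|_1)>0 .$$

Finally, $\sum_jS_j\zeta^j=\Psi(\zeta)(1-\zeta/\rho)/(1-\rho\zeta)$. Since $\Psi_0=1$ and the coefficients of the last factor are at least $(1-\rho^{-2})\rho^j$, the bound on $S_j$ follows. ∎

### B. Proof of Lemma 6

By (6), $\pi_1(x_e)=\operatorname{sat}(\phi-1)>-1$, so $1\notin\mathcal E$.

Suppose that $N\ge2$ is the least element of $\mathcal E$, and consider the optimal prediction from $x_e$. It has $\nu_0=-1$ and $\xi_1=x_e$. Minimality of $N$ gives $\nu_1>-1$. Therefore
$$g_0\ge0\ge g_1,\qquad r_1>r_0=-\phi.\tag{12}$$

*Case $p=2$.* Put $b=\det(A-BK)=\lambda_1\lambda_2(1-KA^{-1}B)$. Schur stability and $KA^{-1}B=B^\top PB/\bar R<1$ give $0<b<1$. Coordinatewise,
$$(\lambda_1-1)(\lambda_2-1)x_e=\lambda_1\lambda_2A^{-1}B-B.$$
Using $q_1=K^\top r_1+A^\top q_2$ and (12),
$$(\lambda_1-1)(\lambda_2-1)\,q_1^\top x_e=\lambda_1\lambda_2g_1-g_0+r_0-br_1<(1-b)r_0<0.$$
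This contradicts (4).

*Case $\lambda_1\ge3$.* The series $F$ is a product of $p/2$ factors
$$\sum_jf_j\zeta^j=\frac{1-a\zeta+b\zeta^2}{(1-\lambda\zeta)(1-\lambda'\zeta)},\qquad 3\le\lambda<\lambda',$$
whose numerators are real factors of $\chi$. In particular $|a|<2$ and $b<1$. As in Appendix A, all $f_j$ are positive. Moreover,
$$f_1^2-f_0f_2=(\lambda-a)(\lambda'-a)-b>0.$$
For $j\ge1$, partial fractions give $f_j=\alpha'(\lambda')^j-\alpha\lambda^j$ with $\alpha,\alpha'>0$. Hence $f_j^2>f_{j-1}f_{j+1}$ for $j\ge2$ as well.

Convolution preserves log-concavity of positive sequences [14]. The ratios $F_{j+1}/F_j$ are therefore nonincreasing, with limit $\rho>1$. Thus $F_j$ is increasing, and
$$r_i=-\phi+\sum_{j\le i}F_{i-j}(\nu_j+1)$$
is nondecreasing in $i$.

Set $t=S_{N-1}/S_{N-2}$ and $\delta_i=F_i-tF_{i-1}$, with $F_{-1}=0$. The numbers $\delta_0,\dots,\delta_{N-1}$ sum to zero and change sign once, from positive to negative. Their partial sums $\Delta_i$ are thus nonnegative, with $\Delta_0=1$. Summation by parts gives
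$$g_0-tg_1=\sum_{i<N}\delta_ir_i=-\sum_{i<N-1}\Delta_i(r_{i+1}-r_i)<0,$$
which contradicts (12). ∎

## References

[1] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "On the finite-time behavior of suboptimal linear model predictive control," *IEEE CDC*, 2023. arXiv:2305.10085.

[2] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[3] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294.

[4] J. Leung, D. Liao-McPherson, and I. Kolmanovsky, "A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control," *American Control Conference*, 2021.

[5] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Systems & Control Letters*, vol. 29, 1996.

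[6] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[7] D. Limon, T. Alamo, F. Salas, and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[8] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

[9] M. Perez, I. Sanchez, F. Fele, and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017.

[10] J. A. De Doná, G. C. Goodwin, and M. M. Seron, "Anti-windup and model predictive control: Reflections and connections," *European Journal of Control*, vol. 6, 2000.

[11] R. Suárez, J. Álvarez, and J. Álvarez, "Linear systems with single saturated input: Stability analysis," *IEEE CDC*, 1991.

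[12] T. Hu and Z. Lin, *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

[13] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[14] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.
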